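# A short proof of the semilocal convergence of the Damped Secant method with modified right-hand side vector

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the semilocal convergence theorem of Argyros, Cordero, Magreñán and Torregrosa for the Damped Secant method in a Banach space. It is a single induction based on the mean value inequality. It does not use their Lipschitz condition on the derivative, only the center-Lipschitz conditions and a weaker smallness condition, so it covers both of their semilocal theorems at once. Their statements omit a restriction on the first step, and we show by example that they are false without it. We prove that, under their hypotheses, all of their conclusions hold if and only if their two estimates hold at the first step. This is the case, for instance, when the two initial points are at most twice the radius of the convergence ball apart.

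**Keywords:** Damped Secant method, Banach space, semilocal convergence, center-Lipschitz condition

**AMS 2010:** 65H10, 65J15, 49M15

## 1 Introduction

Let $D$ be an open convex subset of a Banach space $\mathbb X$, and let $F:D\to\mathbb X$ be Fréchet-differentiable. We want to approximate a solution $x^*$ of

$$F(x)=0. \tag{1.1}$$

A semilocal theorem for an iterative method uses data at the starting point to guarantee that a solution exists and that the iterates reach it. We consider such a theorem for the Damped Secant method

$$x_{n+1}=x_n-A^{-1}\bigl(I-\alpha_n([x_{n-1},x_n;F]-A)\bigr)F(x_n),\qquad n=0,1,2,\dots \tag{1.2}$$

Here $x_{-1},x_0\in D$ are given, $A$ is a fixed invertible bounded linear operator, $[x,y;F]$ is a first-order divided difference, and the $\alpha_n$ are real numbers.

With $F'(x_n)$ in place of the divided difference, (1.2) becomes the method of Krejić and Lužanin [10]; see also [8, 3]. With $\alpha_n=0$ it is the fixed slope iteration [1, 6]. Method (1.2) itself was analyzed by Argyros, Cordero, Magreñán and Torregrosa [2]. Their main result, [2, Theorem 2.1], gives geometric decay of the steps and residuals when $F'$ is Lipschitz. Their Theorem 2.2 is a center-Lipschitz variant with a different smallness condition.

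The proof in [2], the only one we know of, writes $F(x_{n+1})$ as an integral Taylor remainder at $x_n$ plus further terms. It estimates these for $n=0,1,2$ in turn and then appeals to induction. The variant requires a second integral representation.

Neither expansion is needed. The map $G=F-A$ is Lipschitz on the convergence ball, and $F(x_{n+1})$ is an increment of $G$ plus the damping term. Estimating that increment in one piece removes the Taylor remainder, the Lipschitz hypothesis on $F'$, and the need for two theorems.

The idea of treating $F$ as a Lipschitz perturbation of $A$ is classical. It goes back to Hildebrandt and Graves [9] and Graves [7] (see [5]), and it is used for fixed slope iterations in [6]. Bounding steps by geometrically decreasing residuals is also standard. It is the scheme of [2], and a recent instance is [11, Section 3]. Our contribution is the resulting simplification for (1.2), together with the following correction.

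The hypotheses of [2] place no effective restriction on $x_{-1}$, although the proof there uses one at $n=0$. As stated, the two theorems are false (Example 1). We prove their conclusions in every case in which those conclusions are true (Corollary 2.2). The local results of [2] are not considered here.

We write $\overline{U(x_0,r)}=\{x:\|x-x_0\|\le r\}$, and $\mathcal L(\mathbb X)$ for the bounded linear operators on $\mathbb X$. In [2], $F$ takes values in a second space $\mathbb Y$. However, (1.2) applies $[x_{n-1},x_n;F]-A$ to $F(x_n)$, which presupposes $\mathbb Y=\mathbb X$. If all $\alpha_n$ vanish, this term is absent and our proof works for any Banach space $\mathbb Y$.

Section 2 contains the theorem and its proof, and Section 3 contains two examples.

## 2 Semilocal convergence

Put $\eta=\|F(x_0)\|$. We call the following the $(A)$ conditions. All constants are nonnegative.

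$(A_0)$ $F$ is Fréchet-differentiable on $D$, and $A,A^{-1}\in\mathcal L(\mathbb X)$ with $\|A^{-1}\|\le a$.

$(A_1)$ $\|F'(x_0)-A\|\le a_0$, $\ \|A^{-1}(F'(x_0)-A)\|\le a_1$, and
$$\|F'(x)-F'(x_0)\|\le L_0\|x-x_0\|\qquad(x\in D).$$

$(A_2)$ The divided difference $[x,y;F]\in\mathcal L(\mathbb X)$ satisfies
$$\|[x,y;F]-F'(x_0)\|\le L_1(\|x-x_0\|+\|y-x_0\|)\qquad(x,y\in D).$$

$(A_3)$ $x_{-1},x_0\in D$, and $|\alpha_n|\le\alpha$ for all $n$.

$(A_4)$ There is $q\in(0,1)$ such that, with $r=q\eta/(1-q)$, we have $\overline{U(x_0,r)}\subseteq D$ and
$$a+\alpha(a_1+2aL_1r)\le q, \tag{2.1}$$
$$(a_0+L_0r)\,q+\alpha(a_0+2L_1r)\le q. \tag{2.2}$$

The two sets of hypotheses in [2] are obtained by strengthening these.

- The $(C)$ conditions of [2, Theorem 2.1] also require $F'$ to be $L$-Lipschitz on $D$, and they add $\frac L2q^2\eta$ to the left side of (2.2).
- The $(C^0)$ conditions of [2, Theorem 2.2] add $\left(\frac2{1-q}+\frac12\right)L_0q\eta$ to the left side of (2.2).

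Both sets also name a constant $c\ge\|x_{-1}-x_0\|$, but impose no upper bound on it.

Our only tool is the mean value inequality [4, Section 8.5]: if $g:[0,1]\to\mathbb X$ and $\varphi:[0,1]\to\mathbb R$ are differentiable and $\|g'\|\le\varphi'$, then $\|g(1)-g(0)\|\le\varphi(1)-\varphi(0)$. In particular, a map whose derivative has norm at most $M$ on a convex set is $M$-Lipschitz there.

**Theorem 2.1** *Suppose that the $(A)$ conditions hold, together with at least one of*

$(S_1)$ $\ |\alpha_0|\,\|x_{-1}-x_0\|\le2\alpha r$;

$(S_2)$ $\ \|x_1-x_0\|\le q\eta$ *and* $\|F(x_1)\|\le q\eta$.

*Then the iterates $x_n$, $n\ge0$, of (1.2) are well defined, lie in $\overline{U(x_0,r)}$, and converge to a solution $x^*\in\overline{U(x_0,r)}$ of (1.1). For every $n\ge0$,*

$$\|x_{n+1}-x_n\|\le q\|F(x_n)\|\le q^{n+1}\eta, \tag{2.3}$$

$$\|F(x_{n+1})\|\le q\|F(x_n)\|\le q^{n+1}\eta, \tag{2.4}$$

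*and $\|x_n-x^*\|\le q^nr$.*

**Proof.** Put $B=\overline{U(x_0,r)}$, $G(x)=F(x)-Ax$ and $E_n=\alpha_n([x_{n-1},x_n;F]-A)$. By $(A_1)$ we have $\|G'\|\le a_0+L_0r$ on $B$, so

$$\|G(x)-G(y)\|\le(a_0+L_0r)\|x-y\|\qquad(x,y\in B). \tag{2.5}$$

Let $n\ge0$. Assume that $x_0,\dots,x_n\in B$ and that (2.3), (2.4) hold for all indices below $n$, so that $\|F(x_n)\|\le q^n\eta$. We show that $x_{n+1}\in B$ and that (2.3), (2.4) hold for $n$.

If $n=0$ and $(S_2)$ holds, there is nothing to prove. In every other case,
$$|\alpha_n|\,(\|x_{n-1}-x_0\|+\|x_n-x_0\|)\le2\alpha r,$$
by $(S_1)$ if $n=0$ and because $x_{n-1},x_n\in B$ if $n\ge1$. Adding and subtracting $F'(x_0)$ in $E_n$, we obtain from $(A_0)$–$(A_3)$

$$\|E_n\|\le\alpha(a_0+2L_1r),\qquad\|A^{-1}E_n\|\le\alpha(a_1+2aL_1r). \tag{2.6}$$

By (1.2), $x_{n+1}-x_n=(A^{-1}E_n-A^{-1})F(x_n)$, so (2.6) and (2.1) give (2.3). Hence $\|x_{n+1}-x_0\|\le(q+\dots+q^{n+1})\eta\le r$, that is, $x_{n+1}\in B$. Since $A(x_{n+1}-x_n)=E_nF(x_n)-F(x_n)$, we have

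$$F(x_{n+1})=G(x_{n+1})-G(x_n)+E_nF(x_n). \tag{2.7}$$

Therefore, by (2.5), (2.3), (2.6) and (2.2),

$$\|F(x_{n+1})\|\le\bigl[(a_0+L_0r)q+\alpha(a_0+2L_1r)\bigr]\|F(x_n)\|\le q\|F(x_n)\|.$$

This gives (2.4) and completes the induction.

Summing (2.3) yields $\|x_m-x_n\|\le q^nr$ for $m>n$. Thus $x_n$ converges to some $x^*\in B$ with $\|x_n-x^*\|\le q^nr$. Finally, $F(x^*)=0$ by (2.4) and continuity. $\square$

The conclusions of [2, Theorems 2.1 and 2.2] are those of Theorem 2.1, apart from the bound on $\|x_n-x^*\|$. We can now say exactly when they are valid.

**Corollary 2.2** *Under the $(C)$ or the $(C^0)$ conditions, the conclusions of Theorem 2.1 hold if and only if $(S_2)$ holds. In particular, they hold if $\|x_{-1}-x_0\|\le2r$ or if $\alpha_0=0$.*

**Proof.** Either set of conditions implies $(A)$, so $(S_2)$ is sufficient. It is necessary because it is the case $n=0$ of (2.3) and (2.4). Each of the last two assumptions implies $(S_1)$. $\square$

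**Remark 2.3** At $n=0$, the proof in [2] uses the inequalities

$$a+\alpha(a_1+aL_1c)\le q,\qquad \tfrac L2q^2\eta+a_0q+\alpha(a_0+L_1c)\le q,$$

which do not follow from $(C)$. If they are added to $(C)$, the repaired statement is also contained in Theorem 2.1, because they imply $(S_2)$.

Indeed, (2.6) holds for $n=0$ with $c$ in place of $2r$, so the first inequality gives $\|x_1-x_0\|\le q\eta$. The derivative of $\theta\mapsto G(x_0+\theta(x_1-x_0))$ then has norm at most $(a_0+L\theta q\eta)q\eta$, whence $\|G(x_1)-G(x_0)\|\le(a_0+\frac L2q\eta)q\eta$. Now (2.7) and the second inequality give $\|F(x_1)\|\le q\eta$. The same argument works under $(A)$ with $L_0$ in place of $L$.

Estimate (2.5) also gives uniqueness in the convergence ball, with no further hypothesis.

**Proposition 2.4** *Under the $(A)$ conditions, equation (1.1) has at most one solution in $\overline{U(x_0,r)}$.*

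**Proof.** By (2.1), $a\le q$, and by (2.2), $a_0+L_0r\le1$. If $x^*,y^*$ are solutions in the ball, then $x^*-y^*=A^{-1}(G(y^*)-G(x^*))$. By (2.5), $\|x^*-y^*\|\le q\|x^*-y^*\|$, so $x^*=y^*$. $\square$

## 3 Numerical Examples

In both examples $\mathbb X=D=\mathbb R$ and

$$F(x)=x^2+4x+\eta,\qquad x_0=0,\qquad A=4,\qquad\alpha_n=1,$$

with $\eta>0$. Then $[x,y;F]=x+y+4$, and the smallest admissible constants are $a=\frac14$, $a_0=a_1=0$, $L=L_0=2$ and $L_1=\alpha=1$. The method is

$$x_{n+1}=x_n+\tfrac14(x_{n-1}+x_n-1)F(x_n), \tag{3.1}$$

and (2.1), (2.2) become

$$\tfrac14+\tfrac r2\le q,\qquad 2r(1+q)\le q. \tag{3.2}$$

**Example 1** This example shows that a restriction on the first step is needed. Take $\eta=\frac1{16}$ and $q=\frac12$, so that $r=\frac1{16}$. The left sides in (3.2) are $\frac9{32}$ and $\frac3{16}$. The additional term in $(C)$ raises the latter to $\frac{13}{64}$, and the one in $(C^0)$ raises it to $\frac{15}{32}$. All of these numbers are below $q$, so both $(C)$ and $(C^0)$ hold for every $x_{-1}$.

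Choose $x_{-1}=c=129$. Then $x_1=2>r$. Whenever $x_{n-1}\ge0$ and $x_n\ge2$, we have $F(x_n)>12$, and (3.1) gives $x_{n+1}>x_n+3$. Hence $x_n\to+\infty$, contrary to Theorems 2.1 and 2.2 of [2] as stated.

**Example 2** This example shows that the $(A)$ conditions are strictly weaker than $(C)$ and $(C^0)$. Take $\eta=\frac14$ and $q=\frac13$, so that $r=\frac18$. The left sides in (3.2) are $\frac5{16}$ and $\frac13$, so $(A)$ holds. For every $|x_{-1}|\le\frac14$, Theorem 2.1 shows that $x_n$ converges to $x^*=-2+\frac{\sqrt{15}}2$, with $|x_n-x^*|\le3^{-n}/8$.

For these data, no $q\in(0,1)$ satisfies $(C)$ or $(C^0)$. Since $r=q/(4(1-q))$, inequality (2.1) reads $8q^2-9q+2\le0$, which forces $q\ge(9-\sqrt{17})/16>\frac3{10}$. The strengthened form of (2.2) in $(C)$ reads

$$q+\frac{2(1+q)}{1-q}\le4.$$

Its left side is increasing in $q$ and equals $\frac{281}{70}>4$ at $q=\frac3{10}$, so $(C)$ fails. In $(C^0)$ the additional term alone exceeds $\frac54q$, so $(C^0)$ fails as well.
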